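# A short proof of the max-plus dual space fundamental solution theorem for operator differential Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a theorem of Dower and McEneaney on operator differential Riccati equations in Hilbert space with an unbounded generator. The theorem starts from one mild solution $P$ for which $P(t)-P(0)$ is coercive at positive times. On a common interval of existence, it represents every mild solution $\widetilde P$ with $\widetilde P(0)-P(0)$ coercive by means of a semigroup of max-plus integral operators. The representation is shown to hold if and only if $P(0)$ is injective, a necessary condition that is absent from the arXiv statement. The semigroup law is proved under the same condition. The argument consists of one application of Fubini's theorem, completion of squares, and an elementary gradient inequality. It uses no approximation of the generator, no general convex duality theorem, and no pseudo-inverse.

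**Key words.** Operator differential Riccati equations, mild solutions, fundamental solution, max-plus methods, optimal control.

## 1. Introduction

This paper gives a short proof of the max-plus representation of Dower and McEneaney [6] for solutions of

$$\dot P(t)=A'P(t)+P(t)A+P(t)\sigma\sigma'P(t)+C. \tag{1.1}$$

Here $A$ generates a $C_0$-semigroup on a real Hilbert space, $\sigma$ is bounded, and $C$ is bounded and self-adjoint. Suppose that $P$ is a mild solution with $P(0)=M$, and that $P(t)-M$ is coercive for $t>0$. From $P$, a family of max-plus integral operators $\mathcal B_t^\oplus$ is built in [6]. The main result [6, Theorem 3.6] concerns any mild solution $\widetilde P$ with $\widetilde P(0)-M$ coercive. It states that, while both solutions exist,

$$(\mathcal S_t\widetilde\psi)(x)=\tfrac12\langle x,\widetilde P(t)x\rangle=(\mathcal D_\psi^{-1}\mathcal B_t^\oplus\mathcal D_\psi\widetilde\psi)(x). \tag{1.2}$$

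In this formula $\widetilde\psi(x)=\frac12\langle x,\widetilde P(0)x\rangle$, $\mathcal S_t$ is a dynamic programming operator, and $\mathcal D_\psi$ is a semiconvex transform. Its companion [6, Theorem 3.9] is the semigroup law for $\mathcal B_t^\oplus$. All references to [6] are to the arXiv text.

One correction is unavoidable. No condition is placed on $\ker M$ in [6], but the second equality in (1.2) is false whenever $M$ is not injective. It is proved here in every remaining case. The semigroup law is also proved for injective $M$, and an example shows that it can fail otherwise.

The construction originates in the matrix case with McEneaney [9]. Further finite dimensional treatments are due to Deshpande [5], Zhang and Dower [10], and Dower and Zhang [7]. An invertibility hypothesis corresponding to the one above appears in [5, Lemma 5.2] and [7, Assumption 3.1]. The interchange of suprema behind (1.2) is common to these works and is retained here.

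For unbounded $A$, the work lies in justifying the inputs to that interchange. In [6] this takes Yosida approximations of three operator equations, a verification theorem and an unproved analog of it, a comparison theorem based on evolution operators, conjugate duality, and a lemma on pseudo-inverses. These are replaced here by three short calculations.

1. The integral form of (1.1) and Fubini's theorem identify the quadratic form of every solution as a value functional (Theorem 3.1). This one statement also covers the auxiliary equations, comparison, and propagation in time.
2. A completed square gives both the kernel of $\mathcal B_t^\oplus$ and the inversion of $\mathcal D_\psi$ (Lemma 3.2). This already suffices for (1.2).
3. The same square shows that $\mathcal D_\psi$ commutes with the suprema that occur (Lemma 3.4), which yields the semigroup law.

The identity behind the first step is classical in linear quadratic control [2], as is working directly with Riccati integral equations [3, 8]. Treating the auxiliary equations as blocks of a larger Riccati equation is done for matrices in [7, Section III-C]. The third step is an envelope argument in the spirit of Danskin [4]. These sources are cited for credit only, and none of their results is assumed.

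Section 2 fixes the equations and hypotheses, and Section 3 contains the proofs. Section 4 derives the resulting solution recipe and gives the example. Section 5 concludes.

## 2. Operator differential Riccati equation

Let $\mathscr X$ and $\mathscr W$ be real Hilbert spaces, and let $\Sigma$ denote the bounded self-adjoint operators on $\mathscr X$. A prime denotes an adjoint. For $K\in\Sigma$, write $q_K(x)\doteq\frac12\langle x,Kx\rangle$. A *quadratic* with Hessian $K$ is a functional $q_K+\langle b,\cdot\rangle+c$, with $b\in\mathscr X$ and $c\in\mathbb R$.

For $M\in\Sigma$, let $\Sigma_M$ be the set of $N\in\Sigma$ such that $N-M$ is coercive, that is, $N-M\ge\epsilon I$ for some $\epsilon>0$. In that case $N-M$ has a bounded inverse.

### 2.1. Riccati equation

**Assumption 2.1.** $A$ generates a $C_0$-semigroup $e^{At}$ on $\mathscr X$, $\sigma:\mathscr W\to\mathscr X$ is bounded and linear, and $C\in\Sigma$.

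The further conditions of [6], that $A$ be boundedly invertible and $C\ge0$, are not needed.

A *mild solution* of (1.1) on $[0,T]$ is a strongly continuous $\Pi:[0,T]\to\Sigma$ such that

$$\Pi(t)x=e^{A't}\Pi(0)e^{At}x+\int_0^t e^{A's}F(t-s)e^{As}x\,ds,\qquad F\doteq C+\Pi\sigma\sigma'\Pi. \tag{2.1}$$

Only two consequences are used: $\sigma'\Pi(\cdot)$ is strongly continuous, and

$$\langle u,\Pi(t)v\rangle=\langle e^{At}u,\Pi(0)e^{At}v\rangle+\int_0^t\langle e^{As}u,F(t-s)e^{As}v\rangle\,ds \tag{2.2}$$

for all $u,v\in\mathscr X$ and $t\in[0,T]$. Any $\Pi:[0,T]\to\Sigma$ with these two properties is called a *solution*. By uniform boundedness, $F$ is then bounded, and $\langle u,F(s)v\rangle$ is jointly continuous in $(s,u,v)$.

If $\Pi$ is a solution, then so is $\Pi(t+\cdot)$ on $[0,T-t]$. Indeed, in (2.2) at time $t+\tau$, the first term and the integral over $[\tau,\tau+t]$ add up to $\langle e^{A\tau}u,\Pi(t)e^{A\tau}v\rangle$.

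**Assumption 2.2.** $M\in\Sigma$ and $T>0$ are such that (1.1) has a mild solution $P$ on $[0,T]$ with $P(0)=M$ and $P(t)\in\Sigma_M$ for all $t\in(0,T]$.

This is [6, Assumption 2.7].

### 2.2. Auxiliary equations

As in [6], define $Q$ and $R$ by

$$Q(t)z=-e^{A't}Mz+\int_0^te^{A's}P(t-s)\sigma\sigma'Q(t-s)z\,ds,\qquad R(t)=M+\int_0^tQ(s)'\sigma\sigma'Q(s)\,ds, \tag{2.3}$$

where $Q$ is strongly continuous and the last integral is taken weakly. On $\mathscr X\times\mathscr X$, set

$$\widehat P\doteq\begin{pmatrix}P&Q\\Q'&R\end{pmatrix},\qquad \widehat A\doteq\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad \widehat\sigma\doteq\begin{pmatrix}\sigma\\0\end{pmatrix},\qquad \widehat C\doteq\begin{pmatrix}C&0\\0&0\end{pmatrix}.$$

Then $e^{\widehat As}(x,z)=(e^{As}x,z)$, and $\widehat\sigma'\widehat P(s)(x,z)=\sigma'(P(s)x+Q(s)z)$ is continuous in $s$. The four blocks of (2.2) for the hatted data are the weak forms of the equations for $P$, $Q$, $Q'$ and $R$. Hence $\widehat P$ is a solution for the data $(\widehat A,\widehat\sigma,\widehat C)$.

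### 2.3. Horizon of existence

The results below hold on any interval on which the solutions concerned exist. In particular, they hold on the horizon $\tau^*$ of [6], which is defined as such an interval. For completeness, the two standard existence arguments are recalled.

First, let $g$ be continuous and let $k$ be a strongly continuous operator kernel. The Volterra equation

$$\xi(s)=g(s)+\int_0^sk(s,r)\xi(r)\,dr \tag{2.4}$$

has a unique continuous solution on $[0,T]$, depending boundedly and linearly on $g$. This is because the $n$th power of the integral operator has norm at most $(T\sup\|k\|)^n/n!$. Thus $Q$ and $R$ exist wherever $P$ does.

Second, given $\Pi(0)\in\Sigma$, put $m\doteq\sup_{s\le1}\|e^{As}\|^2$ and $\rho\doteq m\|\Pi(0)\|+1$. Choose $\delta\in(0,1]$ with $\delta m(\|C\|+2\rho^2\|\sigma\|^2)<1$. The right side of (2.1) maps the strongly continuous functions $[0,\delta]\to\Sigma$ bounded by $\rho$ into themselves. Its Lipschitz constant in the supremum norm is at most $2\delta m\rho\|\sigma\|^2<1$, so a mild solution exists on $[0,\delta]$. Uniqueness follows from Theorem 3.1.

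## 3. Max-plus dual space fundamental solution semigroup

### 3.1. Optimal control problem

For $x\in\mathscr X$ and $w\in L_2([0,t];\mathscr W)$, define the trajectory and running payoff

$$\xi(s)\doteq e^{As}x+\int_0^se^{A(s-r)}\sigma w(r)\,dr,\qquad I_t(x;w)\doteq\int_0^t\Big[q_C(\xi(s))-\tfrac12\|w(s)\|^2\Big]ds.$$

The dynamic programming operator is

$$(\mathcal S_t\phi)(x)\doteq\sup_w\big\{I_t(x;w)+\phi(\xi(t))\big\}.$$

It is monotone, and it commutes with pointwise suprema and with the addition of constants.

**Theorem 3.1.** *Under Assumption 2.1, every solution $\Pi$ on $[0,T]$ satisfies*

$$\mathcal S_\tau\,q_{\Pi(t)}=q_{\Pi(t+\tau)}\qquad\text{for } t,\tau\ge0,\ t+\tau\le T.$$

*Proof.* Since shifts of solutions are solutions, it suffices to show that $\mathcal S_tq_{\Pi(0)}=q_{\Pi(t)}$. Fix $x$, $w$, and $r\in[0,t]$. The path

$$s\mapsto e^{A(r-s)}\xi(s)=e^{Ar}x+\int_0^se^{A(r-\theta)}\sigma w(\theta)\,d\theta,\qquad s\in[0,r],$$

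is absolutely continuous, even though $\xi$ need not be. For any $K\in\Sigma$, the chain rule along this path gives

$$q_K(\xi(r))=q_K(e^{Ar}x)+\int_0^r\big\langle e^{A(r-s)}\sigma w(s),\,Ke^{A(r-s)}\xi(s)\big\rangle\,ds. \tag{3.1}$$

Take (3.1) with $K=F(t-r)$, integrate over $r\in[0,t]$, and add (3.1) with $K=\Pi(0)$ and $r=t$. By (2.2), the first terms on the right sum to $q_{\Pi(t)}(x)$. The integrands in the other terms are bounded by a constant times $\|w(s)\|$, so Fubini's theorem collects them into the integral over $s\in[0,t]$ of

$$\big\langle e^{A(t-s)}\sigma w(s),\Pi(0)e^{A(t-s)}\xi(s)\big\rangle+\int_s^t\big\langle e^{A(r-s)}\sigma w(s),F(t-r)e^{A(r-s)}\xi(s)\big\rangle\,dr.$$

By (2.2) at time $t-s$, this expression equals $\langle w(s),\bar w(s)\rangle$, where $\bar w(s)\doteq\sigma'\Pi(t-s)\xi(s)$. Since $q_{F(t-s)}(\xi(s))=q_C(\xi(s))+\frac12\|\bar w(s)\|^2$, the result is

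$$q_{\Pi(0)}(\xi(t))+\int_0^t\Big[q_C(\xi)+\tfrac12\|\bar w\|^2\Big]ds=q_{\Pi(t)}(x)+\int_0^t\langle w,\bar w\rangle\,ds.$$

Equivalently,

$$I_t(x;w)+q_{\Pi(0)}(\xi(t))=q_{\Pi(t)}(x)-\tfrac12\int_0^t\|w-\bar w\|^2\,ds.$$

The last integral vanishes for some $w$. Indeed, solve (2.4) with $g(s)=e^{As}x$ and $k(s,r)=e^{A(s-r)}\sigma\sigma'\Pi(t-r)$, and take $w(s)=\sigma'\Pi(t-s)\xi(s)$. ∎

Now define

$$\psi(x,z)\doteq q_M(x-z),\qquad W_t^z(x)\doteq q_{\widehat P(t)}(x,z)=q_{P(t)}(x)+\langle x,Q(t)z\rangle+q_{R(t)}(z).$$

In the hatted system the second state $z$ stays constant. Theorem 3.1 applied to $\widehat P$ therefore reads

$$\mathcal S_\tau W_t^z=W_{t+\tau}^z,\qquad\text{with}\quad W_0^z=\psi(\cdot,z). \tag{3.2}$$

### 3.2. Dual space representation of $W^z_t$

The semiconvex transforms of [6] are

$$(\mathcal D_\psi\phi)(y)\doteq\inf_x\{\phi(x)-\psi(x,y)\},\qquad(\mathcal D_\psi^{-1}a)(x)\doteq\sup_y\{\psi(x,y)+a(y)\}.$$

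The symbol $\mathcal D_\psi^{-1}$ is only a name, and no inversion property is presumed.

**Lemma 3.2.** *Let $\phi$ be a quadratic with Hessian $N\in\Sigma_M$. Then the infimum defining $\mathcal D_\psi\phi$ is attained, and for all $x,y\in\mathscr X$,*

$$(\mathcal D_\psi\phi)(y)=\phi(x)-\psi(x,y)-q_{(N-M)^{-1}}\big(\nabla\phi(x)-Mx+My\big). \tag{3.3}$$

*If $M$ is injective, then $\mathcal D_\psi^{-1}\mathcal D_\psi\phi=\phi$.*

*Proof.* With $h\doteq\phi-\psi(\cdot,y)$, the expansion $h(x+v)=h(x)+\langle\nabla h(x),v\rangle+q_{N-M}(v)$ is least at $v=-(N-M)^{-1}\nabla h(x)$. This gives (3.3).

An injective self-adjoint $M$ has dense range. For fixed $x$, the non-negative term $q_{(N-M)^{-1}}(\cdots)$ in (3.3) then has infimum zero over $y$. Hence $\sup_y\{\psi(x,y)+(\mathcal D_\psi\phi)(y)\}=\phi(x)$. ∎

For $t\in(0,T]$, the quadratic $W_t^z$ has Hessian $P(t)\in\Sigma_M$. Define the kernel $B_t(y,z)\doteq(\mathcal D_\psi W_t^z)(y)$, and write $E_t\doteq P(t)-M$. Setting $x=0$ in (3.3) gives

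$$B_t(y,z)=q_{R(t)}(z)-q_M(y)-q_{E_t^{-1}}\big(My+Q(t)z\big)=q_{B_t^{1,1}}(y)+\langle z,B_t^{1,2}y\rangle+q_{B_t^{2,2}}(z), \tag{3.4}$$

where

$$B_t^{1,1}\doteq-M-ME_t^{-1}M,\qquad B_t^{1,2}\doteq-Q(t)'E_t^{-1}M,\qquad B_t^{2,2}\doteq R(t)-Q(t)'E_t^{-1}Q(t).$$

This is the kernel of [6, Lemma 3.5].

### 3.3. Fundamental solution semigroup

For $t\in(0,T]$ and $a:\mathscr X\to[-\infty,\infty]$, define

$$(\mathcal B_t^\oplus a)(y)\doteq\sup_z\{B_t(y,z)+a(z)\}.$$

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, and let $t\in(0,T]$. Let $\widetilde P$ be a mild solution of (1.1) on $[0,t]$ with $\widetilde P(0)=\widetilde M\in\Sigma_M$, and put $\widetilde\psi\doteq q_{\widetilde M}$. Then $\mathcal S_t\widetilde\psi=q_{\widetilde P(t)}$ and $\widetilde P(t)\in\Sigma_M$. Moreover,*

$$q_{\widetilde P(t)}=\mathcal D_\psi^{-1}\,\mathcal B_t^\oplus\,\mathcal D_\psi\,\widetilde\psi \tag{3.5}$$

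*holds if and only if $M$ is injective.*

*Proof.* Theorem 3.1 and monotonicity give $q_{\widetilde P(t)}=\mathcal S_tq_{\widetilde M}\ge\mathcal S_tq_M=q_{P(t)}$. This proves the first two claims.

Let $M$ be injective. For any quadratic $\phi$ with Hessian in $\Sigma_M$, Lemma 3.2 and (3.2) give

$$\mathcal S_t\phi=\mathcal S_t\sup_z\big\{\psi(\cdot,z)+(\mathcal D_\psi\phi)(z)\big\}=\sup_z\big\{W_t^z+(\mathcal D_\psi\phi)(z)\big\}. \tag{3.6}$$

Lemma 3.2 also gives $W_t^z=\sup_y\{\psi(\cdot,y)+B_t(y,z)\}$. Substituting this in (3.6) with $\phi=\widetilde\psi$, and taking the supremum over $z$ first, yields (3.5).

Conversely, let $Mv=0$ with $v\ne0$. Then $\psi(v,\cdot)=\psi(0,\cdot)$, so the right side of (3.5) takes equal values at $v$ and $0$. The left side does not, since $q_{\widetilde P(t)}(v)=q_{\widetilde P(t)-M}(v)>0$. ∎

This completes the proof of (1.2). The semigroup law requires moving the infimum in $\mathcal D_\psi$ through the supremum in (3.6). In [6] the corresponding step is a cancellation of $\mathcal D_\psi\mathcal D_\psi^{-1}$, which calls for a second duality statement on the dual side. The next lemma makes that unnecessary.

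**Lemma 3.4.** *Let $\{\phi_i\}$ be a family of quadratics with a common Hessian $N\in\Sigma_M$. If $\phi\doteq\sup_i\phi_i$ is a quadratic, then $\mathcal D_\psi\phi=\sup_i\mathcal D_\psi\phi_i$.*

*Proof.* The quadratics $g_i\doteq\phi-\phi_i$ are non-negative, so their common Hessian $G$ is non-negative. Hence $\phi$ has Hessian $N+G\in\Sigma_M$. Fix $y$, and let $x$ minimize $\phi-\psi(\cdot,y)$, so that $\nabla\phi(x)=Mx-My$. Applying (3.3) to $\phi$ and to $\phi_i$ at this $x$ gives

$$(\mathcal D_\psi\phi)(y)-(\mathcal D_\psi\phi_i)(y)=g_i(x)+q_{(N-M)^{-1}}(\nabla g_i(x)). \tag{3.7}$$

For any fixed $\lambda>\|G\|$,

$$0\le g_i\big(x-\lambda^{-1}\nabla g_i(x)\big)\le g_i(x)-\tfrac1{2\lambda}\|\nabla g_i(x)\|^2.$$

So the right side of (3.7) lies between $0$ and $\big(1+\lambda\|(N-M)^{-1}\|\big)g_i(x)$. Finally, $\inf_ig_i(x)=0$ by the definition of $\phi$. ∎

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold with $M$ injective. For $\tau,t>0$ with $\tau+t\le T$,*

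$$B_{\tau+t}(y,z)=\sup_\eta\{B_\tau(y,\eta)+B_t(\eta,z)\}. \tag{3.8}$$

*Consequently, $\mathcal B_{\tau+t}^\oplus a=\mathcal B_\tau^\oplus\mathcal B_t^\oplus a$ for every $a:\mathscr X\to[-\infty,\infty]$. Also, $\mathcal B_t^\oplus\mathcal D_\psi\widetilde\psi=\mathcal D_\psi q_{\widetilde P(t)}$ for $t$ and $\widetilde P$ as in Theorem 3.3.*

*Proof.* Let $\tau\in(0,T]$, and let $\phi$ be a quadratic with Hessian in $\Sigma_M$ such that $\mathcal S_\tau\phi$ is a quadratic. Lemma 3.4 applied to (3.6) at time $\tau$ gives

$$\mathcal D_\psi\mathcal S_\tau\phi=\mathcal B_\tau^\oplus\mathcal D_\psi\phi.$$

The choice $\phi=\widetilde\psi$ gives the last claim. The choice $\phi=W_t^z$ gives (3.8), by (3.2). Adding $a(z)$ to (3.8) and taking the supremum over $z$ gives the operator identity. ∎

Taking $a=\mathcal D_\psi\widetilde\psi$ recovers [6, Theorem 3.9] for injective $M$.

**Remark 3.6.** Injectivity is a restriction on the choice of $\psi$ alone. Replace $\psi(x,z)$ by $q_M(x)+\langle x,z\rangle$, and initialize (2.3) with $Q(0)=I$ and $R(0)=0$. The term $My$ in (3.3) becomes $-y$, which ranges over all of $\mathscr X$. The same proofs then give (3.5) and Theorem 3.5, with the corresponding kernel, for every $M$ satisfying Assumption 2.2. General bases of this kind are used for matrices in [5].

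## 4. Solving the Riccati equation

The results above are now converted into the operator formulas of [6, Corollary 3.10 and Section 4]. Nothing in Section 3 depends on this conversion.

### 4.1. Elimination of a variable

Suppose that $H\in\Sigma$, that $V$ is a bounded operator from a Hilbert space into $\mathscr X$, and that

$$\sup_\eta\{q_H(\eta)+\langle\eta,Vu\rangle\}=q_K(u)\qquad\text{for all }u,$$

with $K$ bounded and self-adjoint. Taking $u=0$ shows that $H\le0$. Write $q_H=\sup_{\epsilon>0}q_{H-\epsilon I}$, exchange the suprema, complete the square, and polarize. This yields

$$K=-V'H^+V,\qquad\text{where}\quad V'H^+V\doteq\lim_{\epsilon\downarrow0}V'(H-\epsilon I)^{-1}V\quad\text{weakly}. \tag{4.1}$$

This is the shorted operator construction [1]. Every product containing a superscript $+$ below denotes such a limit, or a block of one.

Finiteness of the supremum forces $Vu\perp\ker H$. If $H$ has closed range, then $Vu$ lies in that range, on which $H$ is boundedly invertible. In that case (4.1) agrees with the Moore–Penrose expression used in [6].

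### 4.2. Recipe

Let Assumptions 2.1 and 2.2 hold with $M$ injective, and let $t$ and $\widetilde P$ be as in Theorem 3.3.

**Step 1.** For $\delta=t/\kappa$ with $\kappa$ a positive integer, obtain $B_\delta$ from $P(\delta)$, $Q(\delta)$ and $R(\delta)$ by (3.4).

**Step 2.** Build up $B_t$ by composition. For $r,s>0$ with $r+s\le T$, apply (4.1) to (3.8) with $H=B_r^{2,2}+B_s^{1,1}$ and $V(y,z)=B_r^{1,2}y+(B_s^{1,2})'z$. This gives

$$\begin{aligned}
B_{r+s}^{1,1}&=B_r^{1,1}-(B_r^{1,2})'H^+B_r^{1,2},\\
B_{r+s}^{1,2}&=-B_s^{1,2}H^+B_r^{1,2},\\
B_{r+s}^{2,2}&=B_s^{2,2}-B_s^{1,2}H^+(B_s^{1,2})'.
\end{aligned}$$

**Step 3.** By (3.3), $\mathcal D_\psi\widetilde\psi=-q_{\widetilde N}$ with $\widetilde N\doteq M+M(\widetilde M-M)^{-1}M$. By Theorem 3.5 and (3.3), $\mathcal B_t^\oplus\mathcal D_\psi\widetilde\psi=q_{\widetilde T}$ for some $\widetilde T\in\Sigma$. Applying (4.1) to this identity, and then to (3.5), gives

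$$\widetilde T=B_t^{1,1}-(B_t^{1,2})'(B_t^{2,2}-\widetilde N)^+B_t^{1,2},\qquad\widetilde P(t)=M-M(\widetilde T+M)^+M.$$

The limit in (4.1) is needed when $M$ is injective but not onto. In that case the range of $\widetilde T+M=-M(\widetilde P(t)-M)^{-1}M$ is dense but not closed, so there is no bounded pseudo-inverse.

### 4.3. An example with singular $M$

The following data satisfy every hypothesis of [6], including those dropped in Section 2.1. Let $\mathscr X$ be the Hilbert sum of countably many copies of $\mathbb R^2$, and set

$$A\doteq\bigoplus_{k\ge1}k\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\sigma\doteq0.$$

Let $M$ be the orthogonal projection onto the first coordinate $x_1$. The operator $A'M+MA$ extends to an element of $\Sigma$ of norm one, so $C\doteq I-(A'M+MA)$ is bounded and non-negative. Then $P(t)=M+tI$, $Q(t)=-e^{A't}M$ and $R(t)=M$. For $d>0$, the solution from $\widetilde M=M+dI$ is $M+(d+t)I$. All of these exist for all time.

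By Theorem 3.3, the representation (3.5) fails. To see that the semigroup law fails too, note from (3.3) and (3.4) that

$$B_t(y,z)=\frac{z_1^2-y_1^2}{2}-\frac{y_1^2-2y_1z_1\cos t+z_1^2}{2t},\qquad a_d(z)\doteq(\mathcal D_\psi\widetilde\psi)(z)=-\frac{z_1^2}{2}\Big(1+\frac1d\Big).$$

Maximizing over $z_1$ gives $\mathcal B_t^\oplus a_d=a_{f_t(d)}$, where $f_t(d)\doteq(d+t)/(1+d\mu/t)$ and $\mu\doteq\sin^2t$. For $0<t<\pi$,

$$f_t(f_t(d))=\frac{d+2t/(1+\mu)}{1+2d\mu/(t(1+\mu))}<\frac{d+2t}{1+2d\mu(1-\mu)/t}=f_{2t}(d),$$

because $1-\mu<1/(1+\mu)<1$. Hence $\mathcal B_t^\oplus\mathcal B_t^\oplus a_d\ne\mathcal B_{2t}^\oplus a_d$, however small $t>0$ is.

## 5. Conclusion

Under the coercivity hypotheses of Dower and McEneaney, their representation holds on any common interval of existence exactly when $M$ is injective. It follows from one integral identity and one completed square. For injective $M$, a gradient inequality then gives the semigroup law for the kernels themselves, and hence on all dual functionals. The unbounded generator enters only through its semigroup, so it never has to be approximated.
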